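# The Price of Dynamic Transitions: Sharp Limits of Switched and Non-Switched Control for Sampled, Fully Actuated Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that grasps and releases payloads changes its inertia abruptly. Sufficient dwell-time conditions leave open which restrictions on these transitions are necessary, and whether a switched controller is needed at all. We answer both questions for fully actuated Euler–Lagrange models with $n\ge2$ degrees of freedom and unknown inertia. We assume a known bound on the lumped state-dependent force, no state jumps, exact measurements, and deterministic controllers whose unsaturated input is held for a period $h$. Let $\mu$ be the ratio of the inertia bounds.

If transitions occur at sampling instants and the regime is known, any fixed average dwell time of more than $n$ samples allows, for small $h$, an error of order $h^2$ uniformly in $\mu$. With infinitely many regimes this threshold is exact: at or below it, no controller keeps the error bounded for all $\mu$. If the regime is hidden, or may change between samples, the optimal peak error under fast sampling has order $\mu^{1-2^{-\lfloor N_0/2\rfloor}}h^2$, where $N_0$ is the chatter bound. For $N_0\ge2$, no average dwell time then allows stabilization for all $\mu$. With infinitely many regimes and unrestricted switching, the order is $\mu^{3/2}h^2$ with inertial couplings and $\mu h^2$ without them.

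**Index Terms:** Adaptive control, average dwell time, dynamic transitions, fundamental limits, sampled-data control.

## I. Introduction

When an aerial manipulator grasps or releases a payload, its inertia and its vehicle–arm couplings change by amounts that are hard to model. Yadav et al. [1] describe such tasks by a switched Euler–Lagrange (EL) system. They propose an adaptive controller with one set of gains per regime and state an average dwell-time (ADT) condition for ultimate boundedness. In flight, their controller has smaller error peaks than two non-switched ones.

Two questions lie behind that work. Which sequences of transitions can feedback tolerate when the inertia is unknown? Is a switched controller needed, or could a better non-switched design match it?

A sufficient condition cannot settle the first question, and a comparison with baselines cannot settle the second. Indeed, the threshold in [1] is computed from design parameters alone. It vanishes when the design inertias are the same multiple of the identity in all regimes. We show that both questions have sharp answers once the input is updated at a finite rate.

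### A. Related Works and Motivation

Adaptive designs for unknown couplings [2] and for switched EL systems [1], [3] are analyzed in continuous time. Their switching conditions are sufficient ones, built on the ADT method of [4]. Data-driven controllers stabilize unknown switched linear systems when switching is slow enough [5], [6].

Limits that apply to every controller are known in other settings:

- switched linear systems under a finite data rate [7];
- non-switched systems with nonparametric uncertainty [8], [9];
- time-invariant linear systems with unknown parameters [10], [11];
- the disturbed, sampled double integrator [12].

The accuracy $h^2$ is also familiar from second-order sliding modes [13]. To our knowledge, earlier work gives neither a necessary ADT for mechanical systems nor the optimal dependence of the error on a switching inertia.

Several of our tools have precedents. Probing with inputs that dominate the disturbance is used in [11], and brief excitation followed by dynamic inversion has been flown in [14]. Choosing a model consistent with the data is the set-membership approach, as in [10]. Leaving a matrix undecided on unexplored directions is the resisting-oracle idea [15], also used in [11]. Exponents containing $2^{-k}$ arise from a related balancing of stages in batched bandits [16].

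### B. Contributions of This Study

For the sampled, fully actuated, jump-free model of Section II, we obtain the following.

- **An exact ADT threshold (Theorem 1).** When transitions are measured and occur at sampling instants, a controller that uses no information on the inertia attains the optimal order of accuracy for small $h$. It needs only an ADT above $n$ samples. This condition is necessary when there are infinitely many regimes and no upper inertia bound is known.
- **The value of switched control (Theorem 2).** We find the optimal order of the error, under fast sampling, when transitions are hidden or asynchronous. Its exponent is set by the chatter bound, and no ADT can reduce it.
- **The cost of inertial couplings (Theorem 3).** Under fast sampling and unrestricted switching among infinitely many regimes, couplings raise the optimal error by a factor of order $\sqrt\mu$.

## II. System Dynamics and Problem Formulation

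We write $\|\cdot\|$ for the Euclidean and induced norms, $\iota_1,\dots,\iota_n$ for the standard basis, and $\mathrm{sat}_r$ for the projection onto the ball of radius $r$.

### A. Switched Dynamics

Consider
$$M_\sigma(\chi)\ddot\chi+f_\sigma(t,\chi,\dot\chi)=\tau,\qquad \chi,\tau\in\mathbb R^n,\quad n\ge2, \tag{1}$$
where $f_\sigma$ collects Coriolis, gravity and external forces. As in the analysis of [1], $\tau$ can be assigned freely and $(\chi,\dot\chi)$ is continuous at transitions.

Fix a $C^2$ reference $\chi_d$ with bounded first and second derivatives. With $e=\chi-\chi_d$ and $\xi=(e,\dot e)$,
$$M_\sigma(\chi)\ddot e=\tau-\varphi_\sigma(t,\xi),\qquad \varphi_\sigma=f_\sigma+M_\sigma\ddot\chi_d . \tag{2}$$

**Property 1.** Each $M_\sigma$ is symmetric and $L$-Lipschitz, and $0<\underline mI\le M_\sigma(\chi)\le\overline mI$. We set $\mu=\overline m/\underline m$.

**Property 2.** Each $\varphi_\sigma$ is measurable in $t$ and locally Lipschitz in $\xi$. For some $D,R>0$,
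$$\|\varphi_\sigma(t,\xi)\|\le D\max\{1,\|\xi\|/R\}^2 .$$

The usual bound $K_0+K_1\|\xi\|+K_2\|\xi\|^2$ implies the last inequality for every $R$, with $D=K_0+K_1R+K_2R^2$.

For fixed $\underline m,L,D,R$, let $\mathcal P_\mu$ be the class of all plants with these properties. The union $\mathcal P_\infty=\bigcup_\mu\mathcal P_\mu$ describes the case in which no upper inertia bound is known.

### B. Switching Signals and Information Patterns

The signal $\sigma$ is right-continuous, with finitely many switches on bounded intervals. It takes values in a finite or countable set $\Omega$ with $|\Omega|\ge2$. An infinite $\Omega$ allows a new payload at every grasp.

**Definition 1 (ADT [4]).** A signal has ADT $\vartheta>0$ and integer chatter bound $N_0\ge1$ if every interval $[T_1,T_2)$ contains at most $N_0+(T_2-T_1)/\vartheta$ switches.

The value $N_0=1$ imposes a minimum dwell time. The value $N_0=2$ allows, for example, a grasp followed at once by a slip.

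A *controller* is any deterministic rule that chooses, at time $ih$, a constant input for $[ih,(i+1)h)$. It may use the whole past motion, including past accelerations. We distinguish three patterns.

- **(S) Switched.** Transitions occur at sampling instants, and $\sigma$ is known on $[0,ih]$.
- **(N) Non-switched.** The signals are those of (S), but $\sigma$ is not measured.
- **(A) Asynchronous.** Transitions occur at any time, and $\sigma$ is known on $[0,ih]$.

A controller *stabilizes* a class if $\xi$ stays bounded from $\xi(0)=0$, for every plant in the class and every allowed signal. This weak requirement makes the impossibility results stronger. The *optimal peak error* is
$$\mathcal E=\inf_{\text{controllers}}\ \sup_{\mathcal P_\mu,\ \sigma}\ \sup_{t\ge0}\ \frac{\underline m\,\|e(t)\|}{Dh^2},\qquad \xi(0)=0. \tag{3}$$

*Control Problem:* For each pattern, find which ADT conditions allow $\mathcal P_\infty$ to be stabilized, and how $\mathcal E$ grows with $\mu$.

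## III. Proposed Switched Adaptive Control Design

### A. Control Law

Consider pattern (S). Define
$$K=\begin{cases}1+n|\Omega|,&\text{if }\Omega\text{ is finite},\\[2pt] 1+\lceil (N_0+1)n(n+\eta)/\eta\rceil,&\text{if }\vartheta\ge(n+\eta)h\text{ with }\eta>0.\end{cases} \tag{4}$$
Either value may be used if both cases apply. Set $P=(32K+34)\sqrt n$.

**Algorithm 1.** Keep one list per regime, initially empty. At each sampling instant, inspect the list of the active regime.

1. *Probe.* If the list has $j-1<n$ entries, apply $\tau=PD\iota_j$. Append the resulting increment $\Delta_j$ of $\dot e$.
2. *Steer.* If the list has $n$ entries, choose any symmetric $\hat M$ with $\|\hat M\Delta_j/h-PD\iota_j\|\le2D$ for all $j$. Take $\hat M=0$ if there is none. Apply
$$\tau=-\frac1h\hat M\Big(\dot e+\mathrm{sat}_{R/10}\big(e/(Kh)\big)\Big), \tag{5}$$
and then clear all lists.

Choosing $\hat M$ is a convex feasibility problem. The algorithm uses no acceleration measurement and no inertia bound. Unlike the continuous-time design of [1], it uses the force bound $D$.

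### B. The Exact ADT Threshold

**Theorem 1.** Consider pattern (S) under Properties 1–2.

**(a)** Suppose that $\Omega$ is finite, with no ADT restriction, or that $\vartheta\ge(n+\eta)h$ for a fixed $\eta>0$. There are $C=C(n,K)$ and $h_0>0$, both independent of $\overline m$, with the following property. For $h\le h_0$, every plant in $\mathcal P_\infty$ and $\|\xi(0)\|\le R/10$, Algorithm 1 keeps $\|\xi\|<R$ and gives
$$\|e(t)\|+h\|\dot e(t)\|\le C\,Dh^2/\underline m$$
for all sufficiently large $t$. If $\xi(0)=0$, this holds for all $t$, and $1/2\le\mathcal E\le C$.

**(b)** Suppose that $\Omega$ is infinite and $\vartheta\le nh$. Then, for every $h>0$, no controller stabilizes $\mathcal P_\infty$. Moreover, $\mathcal E\ge c(n)\,\mu^{2/(n^2-n+4)}$ with $c(n)>0$.

*Proof:* See Appendix B and C.

Thus, for infinite $\Omega$ and a fixed ratio $\vartheta/h$, the class $\mathcal P_\infty$ can be stabilized for small $h$ if and only if $\vartheta/h>n$.

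**Remark 1 (Role of symmetry).** The probes make $\hat MM^{-1}$ close to $I$, whereas steering needs $M^{-1}\hat M$ close to $I$. For a general estimate, passing from one to the other can cost a factor $\mu$. For a symmetric estimate, the two matrices are transposes of each other.

## IV. Comparative Results and Analysis

### A. Hidden or Asynchronous Transitions

**Theorem 2.** Consider pattern (N) or (A) under Properties 1–2, and put
$$k=\lfloor N_0/2\rfloor,\qquad F=\mu^{1-2^{-k}} .$$

**(a)** For all $h,\vartheta>0$, we have $\mathcal E\ge F/40$. This holds even for two regimes with known inertias $\underline mI$ and $\overline mI$ and an unknown bounded disturbance.

**(b)** If $N_0\ge2$, no controller stabilizes $\mathcal P_\infty$, whatever $h$ and $\vartheta$ are.

**(c)** There are $C=C(n,N_0)$ and $h_0>0$ such that $\mathcal E\le CF$ whenever $h\le h_0$ and $\vartheta\ge CFh$. The controller does not use $\sigma$. If $N_0=1$, neither the controller nor $h_0$ depends on $\overline m$, so it stabilizes $\mathcal P_\infty$.

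*Proof:* See Appendix D and E.

For fixed $\vartheta$ and $\mu$, the conditions in (c) hold for all small $h$.

**Remark 2 (Origin of the exponent).** In the units of (3), stopping a heavy body of speed $V$ within a distance $E$ takes a force of order $\mu V^2/E$. If the body becomes light while this force is held, the force turns into speed. A second transition makes the body heavy again. Each pair of transitions therefore applies the map $V\mapsto\mu V^2/E$, up to constants. Requiring the $k$-th iterate of $V=1$ to be at most $E$ gives $E\ge F$.

### B. Unrestricted Switching

**Theorem 3.** Under Properties 1–2, let $\Omega$ be infinite and impose no ADT condition. In each of the three patterns,
$$\mu^{3/2}/80\le\mathcal E\le64\,\mu^{3/2}.$$
If the class is restricted to diagonal inertia matrices, then
$$\mu/40\le\mathcal E\le64\sqrt n\,\mu .$$
The lower bounds hold for all $h$. The upper bounds hold for sufficiently small $h$, under the law
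$$\tau=-\frac{\underline m}{h}\Big(\dot e+\frac{e}{16\mu h}\Big). \tag{6}$$

*Proof:* See Appendix F.

### C. Analysis

Table I collects the results. The constants in its first three rows may depend on $N_0$.

**Table I. Order of $\mathcal E$ in $\mu$ under fast sampling**

| Switching signals | Pattern (S) | Pattern (N) or (A) |
|---|---|---|
| Fixed ADT, $N_0=1$ | $1$ | $1$ |
| Fixed ADT, $N_0=2,3$ | $1$ | $\mu^{1/2}$ |
| Fixed ADT, $N_0=2k,\,2k+1$ | $1$ | $\mu^{1-2^{-k}}$ |
| Unrestricted, infinite $\Omega$, no couplings | $\mu$ | $\mu$ |
| Unrestricted, infinite $\Omega$, with couplings | $\mu^{3/2}$ | $\mu^{3/2}$ |

For $N_0\ge2$, a switched controller with no model outperforms every non-switched controller by a factor that is unbounded in $\mu$. Pattern (A) shows that measuring the regime is not enough for this gain. The input must be updated at the moment of the transition.

**Remark 3 (Scope).** The constants are not optimized, so the separation concerns large $\mu$. It does not quantify the experiments of [1].

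The lower bounds on $\mathcal E$ use only constant inertias and bounded disturbances. The instability proofs also use a state-dependent external force of linear growth, which Property 2 allows, and a value of $\mu$ that depends on $h$.

The lower bounds rely on continuity of the velocity at transitions. Impacts, underactuation, saturation and measurement noise are not covered.

## V. Conclusion

For sampled, fully actuated EL models without state jumps, we have determined what dynamic transitions cost. When transitions are measured and synchronized, new regimes may keep appearing, and no upper inertia bound is known, the critical ADT is one sample per degree of freedom. When transitions are hidden or asynchronous, the chatter bound sets the exponent of the optimal error, and no ADT compensates for it. Under unrestricted switching among infinitely many regimes, inertial couplings raise that exponent from $1$ to $3/2$.

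## VI. Appendix: Proofs of Theorems 1–3

### A. Normalization and Probing

Measure time in units of $h$, and call $[i,i+1)$ a *sample*. Divide all inertias by $\underline m$, and set
$$x=\frac{\underline m\,e}{Dh^2},\qquad v=\dot x,\qquad z=(x,v),\qquad u=\frac{\tau}{D}.$$
An $n\times n$ matrix acts on both components of $z$. While $\|\xi\|\le R$, equation (2) reads
$$M(t)\ddot x=u+w_0,\qquad I\le M(t)\le\mu I,\qquad\|w_0\|\le1. \tag{7}$$

**Lemma 1.** Let $\|\xi\|\le R$ on an interval of at most $H$ samples. Suppose that
$$\varepsilon:=LHh(R+\sup\|\dot\chi_d\|)/\underline m\le1/2.$$
Let $W_\sigma$ be the inverse of the normalized inertia of regime $\sigma$, frozen at the initial configuration of the interval. On this interval,
$$\ddot x=W_\sigma(u+w), \tag{8}$$
with $\|w\|\le1+\varepsilon\|\ddot x\|$ and $\|\ddot x\|\le2(1+\|W_\sigma u\|)$.

*Proof.* Take $w=w_0+(W_\sigma^{-1}-M(t))\ddot x$. Property 1 gives the first bound. Hence $\|\ddot x\|\le\|W_\sigma u\|+1+\varepsilon\|\ddot x\|$, which gives the second. ∎

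Suppose that inputs $u_j$, each held for one sample, produce velocity increments $y_j$. A symmetric $\hat M$ is *consistent* with these data if $\|\hat My_j-u_j\|\le2$ for all $j$.

**Lemma 2.** Let (8) hold with one matrix $W=M^{-1}$ and $\|w\|\le2$, so that $M$ is consistent. Let $0<\delta\le1/4$ and $P=2\sqrt n+4\sqrt n/\delta$.

(i) If $\hat M_0$ is consistent with the inputs $P\iota_j$, $j=1,\dots,n$, then $\|\hat M_0W-I\|=\|W\hat M_0-I\|\le\delta$.

(ii) If, in addition, $\lambda>0$ and $\hat M$ is consistent with the inputs $(PI+\lambda\hat M_0)\iota_j$, then $\lambda\|\hat M-M\|\le8\sqrt n$.

*Proof.* In each case, let $Y$ and $Z$ have as columns the increments and the sample averages of $w$. Then $\|Z\|\le2\sqrt n$, and every consistent $\hat M$ satisfies $\|(\hat M-M)Y\|\le4\sqrt n$.

(i) Here $Y=W(PI+Z)$, so $\|\hat M_0W-I\|\le4\sqrt n/(P-2\sqrt n)=\delta$. Transposing gives the equality.

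(ii) Put $\Theta=PW+\lambda I$. Then $\|\Theta^{-1}\|\le1/\lambda$ and $\|\Theta^{-1}W\|\le1/P$. Therefore
$$Y=\Theta+\lambda(W\hat M_0-I)+WZ=\Theta(I+\Xi),\qquad\|\Xi\|\le\delta+2\sqrt n/P\le\tfrac12 .$$
Hence $\|(\hat M-M)\Theta\|\le8\sqrt n$, and the claim follows. ∎

### B. Proof of Theorem 1(a)

In a stretch of $\ell$ consecutive probes, each regime is active for at most $n$ samples. Thus $\ell\le n|\Omega|$. The stretch also contains at least $\ell/n-1$ switches, so the ADT condition gives $\ell/n-1\le N_0+\ell/(n+\eta)$. In either case of (4), $\ell\le K-1$.

The value of $P$ corresponds to $\delta=1/(8(K+1))$ in Lemma 2. Put
$$c_1=K(K+1)(P+1),\qquad \bar v=\underline mR/(10Dh).$$
Take $h$ so small that $\bar v\ge8c_1$ and that $\varepsilon\le1/(P+1)$ for $H=K$. We argue up to the first time at which $\|\xi\|=R$.

Apply Lemma 1 to a stretch of probes together with the steering sample that follows it. During probes, (7) gives $\|\ddot x\|\le P+1$, and so $\|w\|\le2$. The steering input is $u=\hat Ma$, where
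$$a=-(v+p),\qquad p=\mathrm{sat}_{\bar v}(x/K).$$
Lemma 2 gives $\|W_\sigma u-a\|\le\delta\|a\|$. Since $4\varepsilon\le\delta$, Lemma 1 then gives $\|\ddot x-a\|\le2\delta\|a\|+2$ on the steering sample.

Let the next steering instant come $\ell$ samples later, where $2\le\ell\le K$. Integrating,
$$v^+=-p+r_v,\qquad x^+=x+\tfrac12v-(\ell-\tfrac12)p+r_x .$$
Both $\|r_v\|$ and $\|r_x\|/K$ are at most $2\delta\|a\|+K(P+1)$.

The vector $p$ is a nonnegative multiple of $x$, and $K\|p\|\le\|x\|$. Hence $\Psi=\|x\|+\|v\|$ satisfies
$$\Psi^+\le\Psi-\tfrac14(\|p\|+\|v\|)+c_1,\qquad \|v^+\|\le\tfrac98\|p\|+\tfrac18\|v\|+c_1 .$$
In particular, $\|v\|\le2\bar v$ at all steering instants.

Since $\|p\|+\|v\|\ge\min\{\bar v,\Psi/K\}$, the value $\Psi$ falls by at least $c_1$ whenever $\Psi\ge8Kc_1$. It never rises by more than $c_1$. So $\Psi$ never exceeds the larger of its first value and $9Kc_1$, and eventually it stays at or below $9Kc_1$.

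Between steering instants the speed is at most $\min\{3\bar v,\,2\Psi+c_1\}$, and $x$ moves by at most $K$ times this amount. In physical units, $\|\dot e\|\le3R/10$ and $\|e\|\le R/10+O(h)$. For small $h$, the value $\|\xi\|=R$ is therefore never reached, and the ultimate bound follows. If $\xi(0)=0$, then $\Psi\le c_1$ up to the first steering instant, so the bound holds for all time. No constant involved $\mu$.

Finally, take $M=I$ and $w_0=\pm\iota_1$ on the first sample. The two values of $x(1)$ are at distance $1$. Thus $\mathcal E\ge1/2$ in every pattern. ∎

### C. Proof of Theorem 1(b)

All lower bounds use the following construction. Fix a controller. A *run* is a closed-loop solution of (8) from $z(0)=0$, with constant symmetric matrices $W_\sigma$ whose spectra lie in $[1/\mu,1]$. The force $w$ is of *type I* if $\|w\|\le1$. It is of *type II* if
$$\|w\|\le\max\{1,\beta\|z\|\},\qquad \beta=\min\{1,\ D\min\{h,h^2\}/(\underline mR)\}.$$

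We may build a run step by step, with knowledge of each input. Because the controller is deterministic, the result is the response to one fixed plant and signal. To define that plant, take $\varphi=-D\,\mathrm{sat}_{\max\{1,\|\xi\|/R\}}(w)$, with $w$ the recorded function of time. This satisfies Property 2. It equals $-Dw$ along the run, since $\beta\|z\|\le\|\xi\|/R$.

Each proof below specifies a family of runs, and continuations are taken within that family. We also use a bound obtained from a second difference: if $\ddot x$ is constant and $\|x\|\le E$ on an interval of length $\ell$, then
$$\|\ddot x\|\le16E/\ell^2 . \tag{9}$$

In this subsection, $\mu\ge2$, a new regime starts every $n$ samples, and $\|W_\sigma\|\ge1/2$. This signal is allowed because $\vartheta\le nh$.

**Lemma 3.** Suppose that a run reaches a switching instant with speed $V>0$, and that all its continuations satisfy $\|x\|\le E$. Let $0<\omega\le2E$, and suppose that forces of norm $\omega$ are allowed while $\|v\|\ge V/2$. Then
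$$\mu V^2\le8\,n!\,E\omega\,(98E/\omega)^\nu,\qquad\nu=1+n(n-1)/2 .$$

*Proof.* We may set $w=0$ on any sample. So (9) gives $\|W_\sigma u\|\le16E$ in every continuation.

Let $b=v/V$ and $\Pi=I-bb^\top$. Give all later regimes the matrix $W=bb^\top/\mu+\Pi/2$, and proceed as follows while $b^\top v\ge V/2$.

Within one regime, let $u_1,\dots,u_n$ be the inputs, and put $g_j=u_j+w_j$. Take $w_n=0$. For $j<n$, take a constant $w_j$ of norm $\omega$ that is orthogonal to $b,\Pi g_1,\dots,\Pi g_{j-1}$ and satisfies $w_j^\top u_j\ge0$. Then $\Pi g_j$ is at distance at least $\omega$ from the span of its predecessors. For every $j$, we also have $\|\Pi u_j\|\le32E$ and $\|\Pi g_j\|\le34E$.

Write
$$u_j=\sum_{i<j}\alpha_ig_i+r_j,\qquad r_j\perp g_1,\dots,g_{j-1}.$$
If $r_j\ne0$, replace the matrix of the current regime by $W'=W+r_jr_j^\top/(2\|r_j\|^2)$. This matrix is allowed, and it leaves the first $j-1$ samples of the regime unchanged. The controller therefore chooses the same $u_j$. As $(W'-W)u_j=r_j/2$, we get $\|r_j\|\le64E$. Thus $\|\sum_{i<j}\alpha_i\Pi g_i\|\le96E$.

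The vectors $\Pi g_1,\dots,\Pi g_{j-1}$ span a parallelepiped of volume at least $\omega^{j-1}$. Cramer's rule and Hadamard's inequality give $|\alpha_i|\le\Lambda^{j-1}$, where $\Lambda=98E/\omega$. Hence
$$\|g_j\|\le\Lambda^{j-1}\sum_{i<j}\|g_i\|+\omega\Lambda .$$
By induction, $\|g_j\|\le j!\,\omega\Lambda^{1+j(j-1)/2}\le\Phi:=n!\,\omega\Lambda^\nu$.

It follows that $|b^\top\ddot x|\le\Phi/\mu$. So $b^\top v\ge V/2$ for a time of at least $\mu V/(2\Phi)$. The displacement over that time is at most $2E$, which gives $\mu V^2/(4\Phi)\le2E$. ∎

Suppose that a controller guarantees $\|x\|\le E$ on all type I runs. Then $E\ge1/2$. Give the first regime $W=I$. One of the choices $w=\pm\iota_1$ on its last sample yields $V\ge1$. Lemma 3 with $\omega=1$ gives $\mu\le C(n)E^{\nu+1}$, which is the stated bound on $\mathcal E$. For $\mu<2$, use $\mathcal E\ge1/2$.

The next lemma applies to the type II runs of this subsection and of the next.

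**Lemma 4.** Suppose that all continuations of a run ending at a sampling instant satisfy $\|z\|\le S$. Suppose that one of them has $\|z(t)\|\ge\alpha S$ at some $t\in[i,i+1)$, where $0<\alpha\le1$. Assume that one regime with $\|W\|\ge1/2$ is active on $[\min\{t,i+\frac12\},i+1)$. Then some continuation has
$$\|z(i+1)\|\ge\beta\alpha^2S/48.$$
If $t=i$, the same bound can be obtained for $\|v(i+1)\|$.

*Proof.* Setting $w=0$ on the second half of the sample shows that $\|Wu\|\le4S$.

Let $b$ be a unit eigenvector of $W$ with eigenvalue at least $1/2$. Apply $w=\pm(\beta\alpha S/2)b$ from $t$ until $\min\{t+\alpha/12,\,i+1\}$, and then apply $w=0$. As long as this force is allowed, $\|\dot z\|<6S$. So $\|z\|>\alpha S/2$ during the pulse, and the force remains allowed.

If the pulse lasts until $i+1$, we are done. This cannot happen when $t=i$. Otherwise, the two velocities at $i+1$ differ by at least $\beta\alpha^2S/24$. ∎

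Now allow type II forces. Suppose that, for some finite run ending at a switching instant, the supremum $S$ of $\|z\|$ over all continuations is finite. Clearly $S>0$.

Choose a continuation that reaches $S/2$. Apply Lemma 4 through the rest of that regime and through one more regime with $W=I$. After at most $2n$ applications, we reach a switching instant with speed $V\ge\alpha S$, where $\alpha=\alpha(n,\beta)>0$. Lemma 3 with $E=S$ and $\omega=\beta\alpha S/2$ then gives $\mu\le\mu_0(n,\beta)$.

For $\mu>\mu_0$, every such finite run therefore has continuations with arbitrarily large $\|z\|$. Extending repeatedly produces one unbounded run. ∎

### D. Proof of Theorem 2(a) and (b)

Call a regime *light* if $W=I$ and *heavy* if $W=I/\mu$. A *kick* at a heavy sample $i$ makes the plant light on $[i,i+1)$ in pattern (N), and on $[i+\frac12,i+1)$ in pattern (A). In both cases the input $u_i$ is unchanged.

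**Lemma 5.** From a sampling instant with speed $V>0$, continue a run in the heavy regime with $w=0$. Suppose that $\|x\|\le E$ on this continuation, and put $\rho=\mu/(20E)$. Then some sample $i$ has
$$\|u_i\|\ge4\rho V^2,\qquad \|v(i)\|\le2V.$$
If $\rho V\ge2$, a kick at this sample gives $\|v(i+1)\|\ge\rho V^2$.

*Proof.* Put $U=4\rho V^2$ and $T=\mu V/U=5E/V$. If $\|u\|<U$ for a time $T$, the displacement is at least $VT-UT^2/(2\mu)=5E/2$, which is impossible.

So the first sample with $\|u_i\|\ge U$ starts within time $T$. At that instant, $\|v(i)\|\le V+UT/\mu=2V$. After a kick, the speed is at least $U/2-2V\ge\rho V^2$. ∎

**Part (a).** The case $k=0$ follows from $\mathcal E\ge1/2$. Let $k\ge1$, and suppose that a controller guarantees $\|x\|\le E$. If $\rho<2$, then $E>\mu/40\ge F/40$. So assume that $\rho\ge2$.

Start in the light regime. Choose $w=\pm\iota_1$ on the first sample to obtain a speed $V_1\ge1$. Then set $w=0$ and switch to the heavy regime.

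Apply Lemma 5 a total of $k-1$ times, returning to the heavy regime after each kick. The speeds satisfy $V_{j+1}\ge\rho V_j^2$, so $V_k\ge\rho^{2^{k-1}-1}$. Apply one more kick and stay in the light regime. The signal has at most $2k\le N_0$ switches in total, so it is allowed for every $\vartheta$.

By (9), the last kick gives
$$4\rho^{2^k-1}\le4\rho V_k^2\le\|u_i\|\le64E=\frac{16\mu}{5\rho}.$$
Thus $\rho^{2^k}\le\mu$, and $E=\mu/(20\rho)\ge F/20$.

**Part (b).** Let $\mu\ge32$. Use type II runs that are light except during heavy phases. A heavy phase starts at a sampling instant. It ends at a sampling instant or by a kick. Successive heavy phases are separated by at least $2\vartheta/h$ samples. Any $m$ consecutive switches then span a physical time of at least $(m-2)\vartheta$, so the signal is allowed.

As before, suppose that the continuations of some finite run have a finite supremum $S>0$ of $\|z\|$. A kick is possible at every heavy sample, so $\|u\|\le4S$ there.

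Choose a continuation with $\|z(t)\|\ge S/2$ for some $t\in[i,i+1)$. If it is heavy at $t$, keep it heavy with $w=0$ until $i+1$, and end the phase there. Then $\|z(t)\|\le2\|z(i+1)\|+8S/\mu$, so $\|z(i+1)\|\ge S/8$.

In either case, apply Lemma 4 in the light regime $\lceil2\vartheta/h\rceil+2$ times. This gives a speed $V\ge\alpha S$ at an instant when a heavy phase may start, with $\alpha>0$ independent of $\mu$. Lemma 5 with $E=S$ gives $\mu\alpha^2S/5\le4S$.

For $\mu>20/\alpha^2$ this is a contradiction. Repeated extension again produces an unbounded run. ∎

### E. Proof of Theorem 2(c)

Write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$ and $N_0$. Let $\mathcal M$ be the set of symmetric matrices between $I$ and $\mu I$, and put $\theta=\mu/F=\mu^{2^{-k}}$. All estimates are selected from $\mathcal M$ by a fixed rule that uses only sampled data.

For now, assume that every interval of $H$ samples contains at most $N_0$ switches and satisfies (8) with $\|w\|\le2$. Step 5 fixes $H\lesssim F$, and Step 6 removes this assumption.

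**Step 1: a tracking law.** Let $z_r$ be a planned motion whose acceleration $a$ is constant on each sample. Put $Gz=x+\frac32v$, and apply
$$u=\hat M\big(a-G(z-z_r)\big). \tag{10}$$
In the absence of switches, $q=M(z-z_r)$ satisfies
$$q^+=\Gamma q+B\big[(\hat M-M)a-(\hat MW-I)Gq\big]+r,\qquad\|r\|\le3,$$
where
$$\Gamma=\begin{bmatrix}I/2&I/4\\-I&-I/2\end{bmatrix},\qquad B=\begin{bmatrix}I/2\\I\end{bmatrix}.$$
Since $\Gamma^2=0$, the norm $\|q\|_*=\|q\|+2\|\Gamma q\|$ satisfies $\|\Gamma q\|_*\le\|q\|_*/2$. Fix an absolute constant $\delta\le1/4$ so small that $\|\hat MW-I\|\le\delta$ implies
$$\|q^+\|_*\le\tfrac34\|q\|_*+C\big(1+\|(\hat M-M)a\|\big). \tag{11}$$
Take $P$ as in Lemma 2.

**Step 2: the routine RETURN.** From the current state, compute
$$V=1+\|v\|,\quad X=F+\|x\|+V,\quad T=\lceil X/V\rceil,\quad\lambda=V/T,\quad U=\theta V^2.$$
Note that $\lambda\le V$ and $\mu\lambda\le U$.

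Apply the two sets of probes in Lemma 2, and choose $\hat M$ consistent with both. From the resulting state $(x,v)$, plan the acceleration $-x/T^2-3v/(2T)$ for $T$ samples, followed by $x/T^2+v/(2T)$ for $T$ samples. This planned motion ends at zero. Track it with (10).

After every sample, test whether some constant inertia in $\mathcal M$ and some $\|w\|\le2$ reproduce the states sampled since the routine began. If not, *abort*. An abort certifies a switch inside the routine.

Suppose that there is no switch. The probes leave $\|v\|\lesssim V$ and $\|x\|\lesssim X$, so $\|a\|\lesssim\lambda$. Lemma 2(ii) and (11) give $\|q\|\lesssim1$. Hence, at all times in the routine,
$$\|x\|\lesssim X,\qquad\|v\|+\|Wu\|\lesssim V,\qquad\|u\|\lesssim U. \tag{12}$$
The routine lasts $\lesssim X$ samples and ends with $\|Mz\|\le Q_0$, where $Q_0=Q_0(n)$.

Now allow switches. Up to the last passed test, the sampled data are those of a switch-free run. So the state bounds in (12) hold at those instants, and every applied input satisfies $\|u\|\lesssim U$. Consequently, $\|v\|\lesssim U$ and $\|x\|\lesssim X+U$ throughout. A completed RETURN ends with $\|z\|\le Q_0$.

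**Step 3: the routine DAMP.** After an abort, keep the values $V$ and $U$. Apply $u_i=-v(i)$ for $\lceil\theta V\rceil$ samples. Stop early if $x$ has moved by more than $C_dU$, with $C_d$ chosen below. Then start a new RETURN.

Call an aborted RETURN together with its DAMP a *round*. Under any switching, the speed grows by at most $2$ per sample of DAMP. So every round has $\|v\|\lesssim U$ and $\|x\|\lesssim X+U$.

We claim that *a round containing only one switch ends with $\|v\|\lesssim V$.*

Let that switch occur at $t_s$, before the abort time $t_1$, and put $t'=\max\{t_s,t_1-1\}$. Either no switch of the round precedes $t'$, or the test at $t'$ was passed. In both cases $\|v(t')\|\lesssim V$. If $W$ is the matrix after the switch, then
$$v(t_1)=v(t')+Wg,\qquad\|g\|\lesssim U .$$
After $i$ samples of DAMP, the velocity is
$$v_i=(I-W)^iv(t')+(I-W)^iWg+r_i .$$
Each coordinate of $r_i$ in an eigenbasis of $W$ has magnitude at most $2$. Also,
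$$\|(I-W)^iW\|\le\frac1{i+1},\qquad\Big\|\sum_{l<i}(I-W)^lW\Big\|\le1 .$$
Therefore $\|v_i\|\lesssim V+U/(i+1)$ and $\|\sum_{l<i}v_l\|\lesssim iV+U\lesssim U$.

The displacement equals $(I-W/2)\sum_{l<i}v_l+O(i)$, so it is $\lesssim U$. Choose $C_d$ above the implied constant. Then DAMP does not stop early, and it ends with $\|v\|\lesssim V$. This proves the claim.

**Step 4: the routine HOLD.** Initially, and after every completed RETURN, repeat the following cycle.

1. Apply the probes $P\iota_j$ and choose a consistent $\hat M$. Raise an *alarm* if there is none.
2. At each of the next $s$ sampling instants, raise an alarm if $\|\hat Mz\|>Q$. Otherwise apply $u=-\hat MGz$.

An alarm starts RETURN.

For a switch-free cycle, Lemma 2 and (11) give constants $C'$ and $C''$, independent of $Q$ and $s$, with two properties.

- If no alarm occurs, the cycle ends with $\|Mz\|\le C'(3/4)^sQ+C'$.
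- If the cycle starts with $\|Mz\|\le Q_1$, every tested value is at most $C''(Q_1+1)$.

Set $Q_1=\max\{Q_0,C'+1\}$ and $Q=C''(Q_1+1)$. Choose $s$ so that $C'(3/4)^sQ\le1$.

With these choices, an alarm certifies a switch since the start of the preceding cycle or completed RETURN. In the first cycle it certifies a switch since time zero, because $z(0)=0$.

Under any switching, a passed test gives $\|z\|\le Q$ and $\|u\|\lesssim1$. Tests are at most $n+1$ samples apart. Thus $\|z\|+\|u\|\lesssim1$ throughout HOLD.

**Step 5: counting switches.** Consider an alarm and the rounds that follow it. Work on the interval of $H$ samples that begins with the preceding cycle or completed RETURN, or at time zero if there is none.

The alarm and each round certify distinct switches. Hence there are at most $N_0-1$ rounds.

Put $V_j=\theta^{2^j-1}$, so that
$$V_0=1,\qquad V_{j+1}=\theta V_j^2,\qquad V_k=F .$$
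At the start of a RETURN, let $j$ be the number of rounds since the alarm that contained at least two switches. Step 3 gives $V\lesssim V_j$. Since $1+2j\le N_0$, we have $j\le k$, and so $V\lesssim F$.

If a switch occurs in this RETURN, then $2+2j\le N_0$. In that case $j\le k-1$, and so $U\lesssim V_{j+1}\le F$. If no switch occurs, (12) applies.

By induction over the rounds, $X\lesssim F$ at every start. Hence
$$\|z\|+\|W_\sigma u\|\lesssim F \tag{13}$$
until HOLD resumes. The elapsed time, including the preceding routine, is $\lesssim F$, with a constant independent of $H$. Choose $H=CF$ above this bound. Every alarm occurs with $\|z\|\lesssim1$, so constants do not accumulate from one alarm to the next.

**Step 6: the nonlinear plant.** If $\vartheta>Hh$, every interval of $H$ samples contains at most $N_0$ switches.

The bound on an input in (13) uses (8) only before that input is chosen. We can therefore argue by induction over samples. On the next sample, Lemma 1 gives $\|\ddot x\|\lesssim F$. For small $h$, this implies $\|w\|\le2$ and $\|\xi\|<R$ there. So (13) holds for all time.

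If $N_0=1$, then $F=1$, no RETURN contains a switch, and DAMP is never used. We may then take $\mathcal M$ to be all symmetric $M\ge I$. The value of $\mu$ enters neither the controller nor the choice of $h_0$. ∎

### F. Proof of Theorem 3

**Lower bounds.** Use type I runs in which a new regime starts at every sample. In all three patterns, the input is chosen before the new matrix has acted. So Lemma 5 applies, with kicks that last a whole sample.

Suppose that $\|x\|\le E$ on all such runs. Let $V_*$ be the supremum of their speeds at sampling instants. By (9), $V_*\le10E$.

If a speed $V\ge2/\rho$ were reached, Lemma 5 could double it indefinitely. Hence
$$V_*\le2/\rho=40E/\mu . \tag{14}$$
Since $V_*\ge1$, we get $E\ge\mu/40$. This argument needs only multiples of the identity, so it applies to the diagonal class.

For the general class, every input satisfies $\|u\|\le2V_*$, because its sample could have $W=I$ and $w=0$. At each sample, choose a unit vector $b\perp v$ with $b^\top u\ge0$. Set
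$$W=I/\mu+(1-1/\mu)bb^\top,\qquad w=b .$$
The velocity increment $y=W(u+b)$ satisfies $b^\top y\ge1$ and $v^\top y=v^\top u/\mu$. Therefore
$$\|v^+\|^2\ge\|v\|^2+1-4V_*^2/\mu .$$
The speeds are bounded, so $V_*\ge\sqrt\mu/2$. With (14), this gives $E\ge\mu^{3/2}/80$.

**Upper bounds.** Law (6) is $u=-s$, where $s=v+\lambda x$ is evaluated at the sampling instant and $\lambda=1/(16\mu)$. Use (7) with $W=M(t)^{-1}$, and put $S=2\sqrt\mu$.

Suppose that $\|s\|\le S$ and $\lambda\|x\|\le2S$ at instant $i$. For $0\le t\le1$,
$$x(i+t)=(1-\lambda t)x+ts+r(t),\qquad\|r(t)\|\le t^2(S+1)/2\le tS .$$
So $\lambda\|x(i+t)\|\le2S$ and $\|x^+-x\|\le4S$. Moreover,
$$s^+=\int_i^{i+1}\big[(I-W)s+Ww_0\big]\,dt+\lambda(x^+-x).$$
Convexity in an eigenbasis of $W$ gives
$$\|(I-W)s+Ww_0\|^2\le s^\top(I-W)s+w_0^\top Ww_0\le\Big(1-\frac1\mu\Big)S^2+1\le\Big(1-\frac1{4\mu}\Big)^2S^2 .$$
Hence $\|s^+\|\le(1-1/(4\mu))S+4\lambda S=S$.

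By induction, $\|x\|\le2S/\lambda=64\mu^{3/2}$ and $\|v\|\le5S$ at all times. For small $h$ these bounds keep $\|\xi\|<R$, so (7) remains valid.

If $W$ is diagonal, repeat the argument in each coordinate with $S=2$, using
$$|(1-W_{jj})s_j+W_{jj}w_{0,j}|\le2-W_{jj}\le\Big(1-\frac1{2\mu}\Big)S .$$
This gives $|x_j|\le64\mu$ for every $j$. ∎
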